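\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dist}[1]{\lVert#1\rVert}
\newcommand{\rest}[2]{#1{\restriction_{#2}}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\fr}{frac}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}

\title{\textbf{Query Size near the Critical Temperature\\ and the Double Jump}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki showed that, for each computable temperature $T\in(0,1)$, the first $n$ bits of the partition function $Z(T)$ can be computed from the halting programs of length at most $Tn+c$, and that no such constant $c$ exists at $T=1$.
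We study the least possible constant for computable $T\in[1/2,1)$, allowing a separate algorithm for each $T$.
Let $j=\lceil\log_2\frac1{1-T}\rceil$, and let $H''$ be program-size complexity relative to $\emptyset''$.
For computing $Z(T)$ to within $2^{-n}$, the least constant is $j+H''(j)+O(1)$.
The same formula holds for the exact bits when $T=1-2^{-j}$.
In general the least constant for the exact bits has order of magnitude $j+H''(T)$, and each constant serves only finitely many temperatures in $[1/2,1)$.
We also show that, among all reals of lower compression rate at least $T$, the least loss of query size in a round trip from the halting problem to the real and back is $j+H''(j)+O(1)$.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory,
weak truth-table reducibility,
query size,
partition function,
halting problem,
phase transition,
relativized program-size complexity
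\end{quotation}

\section{Introduction}

A weak truth-table reduction has a computable bound on its queries.
Tadaki \cite{T11} made this bound an object of study by means of the following notion.

\begin{definition}[Tadaki \cite{T11}]
Let $A,B\subset\X$ and $f\colon\N\to\N$.
The set $A$ is \emph{reducible to $B$ in query size $f$} if some Turing reduction of $A$ to $B$ asks, on inputs of length $n$, only about strings of length at most $f(n)$.\qed
\end{definition}

A real $\alpha$ is represented here by the set $\Pf(\alpha)$ of the prefixes $\rest{\alpha}{n}$ of its base-two expansion.
Fix optimal prefix-free machines $V$ and $W$.
The \emph{partition function} of $V$ at temperature $T$ is
\[
  Z(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}.
\]
Thus $Z(1)$ is Chaitin's $\Omega$ number \cite{C75}, which is weak truth-table equivalent to the halting problem $\Dom W$ by Calude and Nies \cite{CN97}.
Query size distinguishes $T=1$ from the lower temperatures.

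\begin{theorem}[Tadaki {\cite[Theorems 4.1, 6.1 and 6.2]{T11}}]\label{tadaki}
Let $T\in(0,1]$ be computable.
\begin{enumerate}
\item For some $c$, $\Dom W$ is reducible to $\Pf(Z(T))$ in query size $\lceil n/T\rceil+c$.
\item There exists $c$ such that $\Pf(Z(T))$ is reducible to $\Dom W$ in query size $\lfloor Tn\rfloor+c$ if and only if $T<1$.\qed
\end{enumerate}
\end{theorem}

Tadaki also proved that, among order functions, these query sizes can be lowered by at most a constant.
What remains to be improved is therefore the constant.
The constant in (i) can be chosen independently of $T\in[1/2,1)$ (see Lemma~\ref{decode}).
In this paper we ask how small the constant in (ii) can be.

\begin{definition}
Let $T\in[1/2,1)$ be computable.
We denote by $\kappa(T)$ the least $a\in\N$ such that $\Pf(Z(T))$ is reducible to $\Dom W$ in query size $\lfloor Tn\rfloor+a$.
We denote by $\kappa^*(T)$ the least $a\in\N$ such that some algorithm, given $n$, finds a rational within $2^{-n}$ of $Z(T)$ using queries to $\Dom W$ of length at most $\lfloor Tn\rfloor+a$.\qed
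\end{definition}

Clearly $\kappa^*(T)\le\kappa(T)$.
No uniformity in $T$ is required: the algorithm may contain a program for $T$ and any other finite information.
Let $H''$ denote program-size complexity relative to $\emptyset''$, and put
\[
  j=j(T)=\Bigl\lceil\log_2\frac{1}{1-T}\Bigr\rceil .
\]
We have three main results, and in all of them the terms $O(1)$ are independent of $T$.

Theorem~\ref{main1} determines how the constant diverges at the critical temperature $T=1$.
For every computable $T\in[1/2,1)$,
\begin{equation}\label{law}
  \kappa^*(T)=j+H''(j)+O(1).
\end{equation}
The same formula holds for $\kappa(T)$ when $T=1-2^{-j}$.

Theorem~\ref{main2} shows that nothing is gained by replacing the partition function by another real.
For $T<1$, composing the two reductions of Theorem~\ref{tadaki} loses only a bounded amount of query size, which is what Tadaki calls bidirectionality.
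We prove that the least possible loss, over all reals of lower compression rate at least $T$ and all order functions as query sizes, is again $j+H''(j)+O(1)$.

Theorem~\ref{main3} shows that the exact bits behave differently from approximations.
For every computable $T\in[1/2,1)$,
\[
  \max\{\,j+H''(j),\ H''(T)/21\,\}-O(1)\ \le\ \kappa(T)\ \le\ j+H''(T)+O(1),
\]
where $H''(T)$ is the least value of $H''$ on a program for $T$.
Hence $\kappa$ is unbounded on every subinterval of $[1/2,1)$ of positive length, whereas $\kappa^*$ is bounded on every compact one.
In particular, Theorem~\ref{tadaki}~(ii) cannot be made uniform in $T$ on any such interval.

\subsection{Related Work}

The closest earlier work is \cite{T11}, which treats each temperature separately and does not estimate the constants.
Its proof of Theorem~\ref{tadaki}~(ii) for $T<1$ passes through a real constructed by Calude, Hay, and Stephan \cite{CHS11}.
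Our upper bound gives a different proof of this reduction.
Barmpalias, Fang, and Lewis-Pye \cite{BFL16} characterized the oracle use needed to compute r.e.~sets and reals from $\Omega$.
Andreev \cite{A16}, extending a result of G\'acs \cite{G83}, compared the convergence modulus of $\Omega$ with the plain and prefix-free busy beaver functions.
These results concern $T=1$ and leave additive constants unspecified.
The reading of $T$ as a temperature is developed in \cite{T08}, and Schmidhuber \cite{S19} studied the numerical behavior of $Z(T)$ as $T\to1$.

Relativized complexity is known to arise from unrelativized quantities.
Following Vereshchagin \cite{V02}, Bienvenu, Muchnik, Shen, and Vereshchagin \cite{BMSV10} proved that $\limsup_n H(x\mid n)$ equals the complexity of $x$ relative to $\emptyset'$, up to a constant.
Downey, Liu, Ng, and Turetsky \cite{DLNT22} proved the same for $\limsup_n(H(x,n)-H(n))$, and reached higher jumps by nesting such limits.
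In \eqref{law} the second jump has a different source.
A reduction can afford to wait for any fixed recursive amount of time, and this lets it benefit from guesses about which functions are total (Lemma~\ref{recursive-part}).

We borrow three ideas.
The use of an approximation to the oracle in Lemma~\ref{recursive-part} follows the easy direction of the theorems in \cite{V02,BMSV10}.
Charging one enumeration against many program lengths at once, as in Lemma~\ref{score}, goes back to the argument of G\'acs as presented in \cite[Section 3.2]{A16}.
This lemma plays the part that the Ample Excess Lemma of Miller and Yu \cite{MY08} plays in \cite{T11}.
Finally, the relevance of runs of zeros in partially random reals, which we exploit in Section~\ref{digits}, was observed in \cite{CHS11} and used in \cite{T11}.

\subsection{Organization of the Paper}

Section~\ref{prelim} fixes notation and collects standard facts.
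Section~\ref{advice} proves a lower bound for extending a finite part of the halting problem with advice, and Section~\ref{upper} proves the upper bound on $\kappa(T)$.
We combine them in Section~\ref{critical} to obtain Theorems~\ref{main1} and \ref{main2}.
Section~\ref{digits} is devoted to Theorem~\ref{main3}, and Section~\ref{conclusion} says what is left open.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}

Strings, tuples, and finite sets are identified with natural numbers.
The logarithm $\log$ is to the base two.
For a real $x$, $\fr(x)$ is its fractional part and $\dist{x}$ is its distance to the nearest integer.
For $A\subset\X$ we put $\mu(A)=\sum_{p\in A}2^{-\abs{p}}$.
An \emph{order function} is an unbounded non-decreasing total recursive function from $\N$ to $\N$.

Let $\varphi_0,\varphi_1,\dotsc$ be a standard numbering of the partial recursive functions.
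The set $\Tot=\{e\mid\varphi_e\text{ is total}\}$ is Turing equivalent to $\emptyset''$.
A number $x$ is an \emph{index} of a real $T$ if $\varphi_x(n)$ is a rational within $2^{-n}$ of $T$ for every $n$.
For each computable $T>0$, the functions $\lfloor Tn\rfloor$ and $\lceil n/T\rceil$ of $n$ are recursive.

We write $S_j=1-2^{-j}$ for $j\ge1$.
If $T\in[1/2,1)$ and $j=j(T)$, then
\begin{equation}\label{range}
  T\le S_j\qquad\text{and}\qquad 1/T\le 1+2(1-T)<1+2^{2-j}.
\end{equation}

\emph{Throughout the paper, the constants implied by $O(\cdot)$ depend only on $V$, $W$, and the standard choices made in this section.}
They never depend on a temperature, a real, or a reduction.

\subsection{Algorithmic Information Theory}

We refer to \cite{DH10} for background.
A \emph{prefix-free machine} is a partial recursive function on $\X$ with prefix-free domain.
Such a machine $U$ is \emph{optimal} if, for each prefix-free machine $F$, there is a constant $c$ such that every value $F(p)$ equals $U(q)$ for some $q$ with $\abs{q}\le\abs{p}+c$.
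We fix an optimal $U$ and put $H(x)=\min\{\abs{p}\mid U(p)=x\}$.

We also fix an oracle machine $\mathcal U$ which is prefix-free and optimal relative to every oracle, and which queries only numbers less than $u$ in its first $u$ steps.
We put $H''(x)=\min\{\abs{q}\mid \mathcal U^{\Tot}(q)=x\}$.
For a computable real $T\in[1/2,1)$, $H''(T)$ is the minimum of $H''(x)$ over the indices $x$ of $T$.

We use the coding theorem in the following form, often without the parameter $y$.
It also holds relative to any oracle.

\begin{theorem}[Coding Theorem, see \cite{C75,DH10}]\label{coding}
Let $\nu(y,x)\ge0$ be lower semicomputable.
Then there is $c$ such that $H(x)\le H(y)-\log\nu(y,x)+c$ for all $x$ and all $y$ with $\sum_{x'}\nu(y,x')\le1$.\qed
\end{theorem}

Fix recursive enumerations without repetition $p_0,p_1,\dotsc$ of $\Dom V$ and $p'_0,p'_1,\dotsc$ of $\Dom W$.
Put
\[
  D_l=\{p\in\Dom W\mid\abs{p}\le l\},\qquad D_{l,s}=D_l\cap\{p'_t\mid t<s\}.
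\]
For a recursive $f$, the set $\Pf(\alpha)$ is reducible to $\Dom W$ in query size $f$ exactly when $\rest{\alpha}{n}$ can be calculated from $n$ and $D_{f(n)}$.

\begin{lemma}\label{basic}\hfill
\begin{enumerate}
\item There is $c_0\in\N$ such that from $D_{l+c_0}$ one can calculate an upper bound on all $s\in\N$ with $H(s)\le l$.
\item $H(m,D_m)\ge m-O(1)$ for all $m\in\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take the largest value of $W$ on $D_{l+c_0}$ and use the optimality of $W$.
For (ii), note that from $D_m$ one can calculate a string outside $W(D_m)$, and such a string has complexity at least $m-O(1)$.
\end{proof}

\subsection{The Partition Function}

Put $Z_s(T)=\sum_{t<s}2^{-\abs{p_t}/T}$.
For computable $T\in(0,1]$ we have $0<Z(T)<1$ and, by Tadaki \cite{T02},
\begin{equation}\label{rate}
  \lim_{n\to\infty}H(\rest{Z(T)}{n})/n=T.
\end{equation}
The next lemma is essentially \cite[Theorem 6.5]{T11}.
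We include a proof because we need its constant to be independent of $T$.

\begin{lemma}\label{decode}
There is an integer $b\ge2$ such that the following hold for every computable $T\in(0,1]$.
\begin{enumerate}
\item If $Z(T)-Z_s(T)<4\cdot2^{-(m+b)/T}$, then $D_{m,s}=D_m$.
\item One can calculate $D_m$ from $m$ and any rational $z$ with $\abs{z-Z(T)}\le2^{-(m+b)/T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the prefix-free machine which maps $p'_s$ to the first string outside $\{V(p_t)\mid t<s\}$.
Since $V$ is optimal, there is $b_0\in\N$ such that for every $s$ some $t\ge s$ satisfies $\abs{p_t}\le\abs{p'_s}+b_0$.
Put $b=b_0+2$.
If $D_{m,s}\ne D_m$, then some $t\ge s$ satisfies $\abs{p_t}\le m+b_0$, and so $Z(T)-Z_s(T)\ge4\cdot2^{-(m+b)/T}$.
This proves (i).
For (ii), search for $s$ with $Z_s(T)>z-2\cdot2^{-(m+b)/T}$ and apply (i).
\end{proof}

We fix this $b$ from now on.
By (ii), $Z(T)$ is not computable, and in particular it is irrational.

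\section{Extending the Halting Problem with Advice}\label{advice}

Suppose that a real can be computed from the halting problem and computes it in return.
Then a short part of the halting problem can be extended to a longer one by guessing further bits of the real.
The following definition retains only this property.

\begin{definition}
Let $j\ge1$ and $c\in\N$.
The pair $(j,c)$ is \emph{admissible} if there are a non-decreasing total recursive $f\colon\N\to\N$, numbers $d$ and $l_0$, and an algorithm such that
\begin{enumerate}
\item $f(m)\le(1+2^{2-j})m+d$ for all $m$, and
\item whenever $l_0\le l\le m$, the algorithm, given $(l,m,D_{l+c})$, enumerates a list of finite sets which has $D_m$ among its first $2^{f(m)-f(l)}$ entries.\qed
\end{enumerate}
\end{definition}

\begin{theorem}\label{lower}
If $(j,c)$ is admissible, then $c\ge j+H''(j)-O(1)$.\qed
\end{theorem}

For the proof we need an inequality whose constant does not depend on the algorithms involved.
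We obtain it by reserving separate ranges of lengths for each algorithm.
Put $M_t=2^{2^t}$, and call the pairwise disjoint sets $I_t=\{l\in\N\mid M_t\le l<M_t^2\}$ \emph{blocks}.

\begin{definition}
A \emph{test} consists of total recursive functions $t\mapsto m_t\in\N$ and $l\mapsto N_l\in\N\setminus\{0\}$, and an algorithm which, given $l$ and a finite set $D$, enumerates a possibly empty list of finite sets.
The test \emph{succeeds} at $l\in I_t$ if $D_{m_t}$ is among the first $N_l$ entries of the list for $(l,D_l)$.
Its \emph{score} on $I_t$ is the sum of $2^{m_t-l}/N_l$ over all $l\in I_t$ at which it succeeds.\qed
\end{definition}

When we define a test, we specify it only on sufficiently late blocks and only at some lengths $l$.
Elsewhere it is understood that $m_t=0$, $N_l=1$, and the lists are empty.

\begin{lemma}\label{score}
There is a constant $C$ such that every test has score at most $C$ on infinitely many blocks.
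\end{lemma}

\begin{proof}
Assign to each block, recursively, a triple of programs which may or may not define a test, in such a way that every triple receives infinitely many blocks.
We distribute weights as follows.
For each $t$ and each $l\in I_t$, use the triple assigned to $I_t$ and wait until $m_t$ and a positive $N_l$ have been computed.
Then, for each of the $\#D_l+1$ distinct sets $D$ of the form $D_{l,s}$, run the list algorithm on $(l,D)$.
For each of its first $N_l$ entries $E$, add the weight $2^{-l}/N_l$ to the pair $(m_t,E)$.

The total weight $\nu(m,E)$ given to $(m,E)$ is lower semicomputable, and
\[
  \sum_{m,E}\nu(m,E)\le\sum_{l=0}^\infty2^{-l}(\#D_l+1)=2\mu(\Dom W)+2\le4 .
\]
By Theorem~\ref{coding} and Lemma~\ref{basic}~(ii), there is $C$ such that $2^m\nu(m,D_m)\le C$ for all $m$.
On a block $I_t$ assigned to a given test, the score of that test is at most $2^{m_t}\nu(m_t,D_{m_t})$.
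\end{proof}

We fix this $C$ from now on.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $c_j$ be the least $c$ for which $(j,c)$ is admissible, with $c_j=\infty$ if there is none.
We first show that
\begin{equation}\label{kraft}
  \sum_{j=1}^\infty2^{j-c_j}<\infty .
\end{equation}
The terms with $c_j>2^j$ have a finite sum.
So let $J$ be a non-empty finite set of numbers $j$ with $c_j\le2^j$.
For each $j\in J$, fix a function $f_j$ and an algorithm which witness the admissibility of $(j,c_j)$.
We combine these algorithms in one test, where the algorithm for $j$ works at distances between $2^{j-1}$ and $2^j$ below $m_t$.

Put $I'_t=\{m\in I_t\mid m\ge M_t+2^{1+\max J}\}$, and for $m\in I'_t$ put
\[
  F(m)=\sum_{j\in J}\ \sum_{2^{j-1}\le k<2^j}2^{\,k-(f_j(m)-f_j(m-k-c_j))}.
\]
Fix $j$ and $k$ as in this sum, and let $u=k+c_j$, so that $u<2^{j+1}$.
By telescoping,
\[
  \sum_{m\in I'_t}\bigl(f_j(m)-f_j(m-u)\bigr)\le u\,f_j(M_t^2).
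\]
Since $\#I'_t/M_t^2\to1$, for all large $t$ the mean of $f_j(m)-f_j(m-u)$ over $I'_t$ is at most $(1+2^{2-j})u+1\le k+c_j+9$.
By the convexity of the exponential function, the mean of the corresponding term of $F$ is at least $2^{-c_j-9}$.
Let $m_t$ be the least point of $I'_t$ at which $F$ is maximal.
Then, for all large $t$,
\[
  F(m_t)\ge2^{-10}\sum_{j\in J}2^{j-c_j}.
\]

We now define the test.
For $j\in J$ and $2^{j-1}\le k<2^j$, consider the length $l=m_t-k$.
These lengths are distinct and belong to $I_t$.
Put $N_l=2^{f_j(m_t)-f_j(l-c_j)}$, and let the list for $(l,D)$ be the one produced by the algorithm for $j$ on $(l-c_j,m_t,D)$.
For all large $t$ the test succeeds at all these lengths, so its score is $F(m_t)$.
Lemma~\ref{score} gives $\sum_{j\in J}2^{j-c_j}\le2^{10}C$.
Since $C$ does not depend on $J$, \eqref{kraft} follows.

Next, admissibility of $(j,c)$ asserts the existence of two programs and two numbers such that a condition decidable in $\emptyset'$ holds for all $l$ and $m$.
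So the set of admissible pairs is r.e.~in $\emptyset''$, and $2^{j-c_j}$ is lower semicomputable in $\emptyset''$.
By \eqref{kraft} and Theorem~\ref{coding} relative to $\emptyset''$, we obtain $H''(j)\le c_j-j+O(1)$.
\end{proof}

\section{Recursive Subsets of the Halting Problem}\label{upper}

In this section we prove the following upper bound.

\begin{theorem}\label{upperbound}
For every computable $T\in[1/2,1)$, we have $\kappa(T)\le j(T)+H''(T)+O(1)$.\qed
\end{theorem}

When $T<1$, a recursive subset of $\Dom V$ contributes a computable real to $Z(T)$, so only the remaining programs matter.
If these have weight $2^{-r}$, we shall save $r$ bits of query size, but we must pay for describing the subset.
The following lemma shows that the net cost, including a description of any given $x$, can be brought down to $H''(x)$.

\begin{lemma}\label{recursive-part}
For every $x\in\N$ there exist a recursive set $R\subset\Dom V$, a program $e$ deciding $R$, and $r\in\N$ such that
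\[
  \mu(\Dom V\setminus R)\le2^{-r}\qquad\text{and}\qquad H(x,e,r)\le H''(x)+r+O(1).
\]
\end{lemma}

\begin{proof}
Let $\theta(i)$ be the least $y$ such that $\varphi_i(y)$ diverges.
Let $\theta_s(i)$ be the least $y<\abs{p_s}$ such that $\varphi_i(y)$ does not halt within $s$ steps.
In both cases the value is $\infty$ if there is no such $y$.
Thus $\Tot=\{i\mid\theta(i)=\infty\}$, and we regard $X_s=\{i\mid\theta_s(i)=\infty\}$ as a guess at $\Tot$ attached to the program $p_s$.

For a finite sequence $\tau$ over $\N\cup\{\infty\}$, let $m(\tau)$ be the least natural number which exceeds all finite entries of $\tau$.
A \emph{label} is a triple $\sigma=(q,\tau,E)$ with the following properties:
$\tau$ is such a sequence, say of length $u$;
the machine $\mathcal U$ with oracle $\{i<u\mid\tau(i)=\infty\}$ halts on $q$ in exactly $u$ steps;
and $E$ is a set of strings of length less than $m(\tau)$.
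The set of labels is recursive.
We write $q_\sigma$ for the first component of $\sigma$.
Let $A_\sigma$ be the set of all $p_s$ such that
\begin{equation}\label{belongs}
  \theta_s(i)=\tau(i)\ \text{ for all }i<u,\qquad\text{and}\qquad
  E=\{p_t\mid t<s\ \&\ \abs{p_t}<m(\tau)\}.
\end{equation}
The sets $A_\sigma$ are uniformly r.e.

Fix $s$.
If $p_s\in A_\sigma$, then $\mathcal U^{X_s}$ halts on $q_\sigma$ in exactly $u$ steps.
So $q_\sigma$ determines $u$, and then it determines $\tau$ and $E$ by \eqref{belongs}.
Since $\Dom\mathcal U^{X_s}$ is prefix-free, the sum of $2^{-\abs{q_\sigma}}$ over the labels with $p_s\in A_\sigma$ is at most $1$.
Multiplying by $2^{-\abs{p_s}}$ and summing over $s$, we get
\[
  \sum_\sigma2^{-\abs{q_\sigma}}\mu(A_\sigma)\le1 .
\]
The set of pairs $(\sigma,r)$ with $\mu(A_\sigma)>2^{-r-1}$ is r.e., and by this inequality the sum of $2^{-\abs{q_\sigma}-r}$ over these pairs is at most $4$.
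Hence Theorem~\ref{coding} gives
\begin{equation}\label{label-cost}
  H(\sigma,r)\le\abs{q_\sigma}+r+O(1)\qquad\text{whenever }\mu(A_\sigma)>2^{-r-1}.
\end{equation}

Now let $q$ be a shortest string with $\mathcal U^{\Tot}(q)=x$, and let $u$ be the running time of this computation.
Put $\tau=(\theta(0),\dots,\theta(u-1))$ and $E=\{p\in\Dom V\mid\abs{p}<m(\tau)\}$.
Then $\sigma=(q,\tau,E)$ is a label, and $x$ can be calculated from it.
We show that $R=\Dom V\setminus A_\sigma$ is recursive.

For $m\ge m(\tau)$, let $h(m)$ be the least $s$ such that $E\subset\{p_t\mid t<s\}$ and $\varphi_i(y)$ halts within $s$ steps for all $i<u$ and all $y<\min\{m,\tau(i)\}$.
By the choice of $\tau$ and $E$, this number exists, and it can be calculated from $\sigma$ and $m$.
If $\abs{p_s}\ge m(\tau)$, then \eqref{belongs} holds exactly when $s\ge h(\abs{p_s})$.
If $\abs{p_s}<m(\tau)$, then $p_s\in E$, so the second part of \eqref{belongs} fails.
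Therefore
\[
  R=E\cup\{p_s\mid\abs{p_s}\ge m(\tau)\ \&\ s<h(\abs{p_s})\},
\]
and a program $e$ deciding $R$ can be calculated from $\sigma$.

Since $\Dom V$ is not recursive, $A_\sigma$ is not empty.
Choose $r\in\N$ with $2^{-r-1}<\mu(A_\sigma)\le2^{-r}$.
Then $H(x,e,r)\le H(\sigma,r)+O(1)$, and \eqref{label-cost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upperbound}]
Let $x$ be an index of $T$ with $H''(x)=H''(T)$, and take $R$, $e$, and $r$ from Lemma~\ref{recursive-part}.
Let $q_0,q_1,\dotsc$ be the elements of $\Dom V\setminus R$ in order of enumeration, and put
\[
  Y_s=\sum_{p\in R}2^{-\abs{p}/T}+\sum_{t<s}2^{-\abs{q_t}/T}.
\]
The strings of length greater than $M$ contribute at most $2^{-M(1/T-1)}$ to the first sum.
Since $T<1$, the reals $Y_s$ are therefore computable uniformly in $(x,e,s)$.
So from $(x,e)$ we can calculate a non-decreasing sequence of rationals $z_s$ with $Y_s-2^{-s}\le z_s\le Y_s$.
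It converges to $Z(T)$.

Call $s$ an \emph{$n$-stage} if $s=n$, or if $s>n$ and $\lfloor2^nz_s\rfloor\ne\lfloor2^nz_{s-1}\rfloor$.
Since $Z(T)$ is irrational, $\lfloor2^nz_s\rfloor=\lfloor2^nZ(T)\rfloor$ from the last $n$-stage on.
We claim that the number $K_n$ of $n$-stages satisfies
\begin{equation}\label{stages}
  K_n\le4+4\sum_t\min\{1,2^{n-\abs{q_t}/T}\}.
\end{equation}
Indeed, suppose that $B$ of the increments of the sequence $(2^nY_s)_s$ are at least $1$.
They cut the sequence into $B+1$ pieces.
On a piece whose increments add up to $v$, the integer part takes at most $v+2$ values.
So $\lfloor2^nY_s\rfloor$ takes at most $2+2\sum_t\min\{1,2^{n-\abs{q_t}/T}\}$ values in all.
For $s\ge n$, the number $\lfloor2^nz_s\rfloor$ is $\lfloor2^nY_s\rfloor$ or $\lfloor2^nY_s\rfloor-1$, and \eqref{stages} follows.

Recall that $1-2^{-v}\ge v/2$ for $v\in[0,1]$ and that $T\ge1-T$.
For each $k\in\N$, splitting the sum at $n=k/T$ into two geometric series gives
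\[
  \sum_{n=0}^\infty2^{-Tn}\min\{1,2^{n-k/T}\}
  \le\frac{2^{-k}}{1-2^{-(1-T)}}+\frac{2^{-k}}{1-2^{-T}}
  \le\frac{4\cdot2^{-k}}{1-T}.
\]
Similarly $\sum_{n\ge2r}2^{-Tn}\le2\cdot2^{-r}/(1-T)$.
Since $\sum_t2^{-\abs{q_t}}\le2^{-r}$, it follows from \eqref{stages} that
\[
  \sum_{n\ge2r}2^{-Tn}K_n\le\frac{24\cdot2^{-r}}{1-T}.
\]
Hence the numbers
\[
  \nu((x,e,r),s)=\frac{2^r(1-T)}{24}\sum\{2^{-Tn}\mid n\ge2r\ \&\ s\text{ is an $n$-stage}\}
\]
have sum at most $1$ over $s$.
They are approximated from below by a single algorithm, which receives $(x,e,r)$ and $s$.
By Theorem~\ref{coding} and Lemma~\ref{recursive-part}, every $n$-stage $s$ with $n\ge2r$ satisfies
\[
  H(s)\le H(x,e,r)+Tn-r+\log\frac1{1-T}+O(1)\le\lfloor Tn\rfloor+j(T)+H''(T)+O(1).
\]

The reduction now proceeds as follows.
Given $n\ge2r$, it uses Lemma~\ref{basic}~(i) to find an upper bound $s$ on all $n$-stages, with queries of length at most $\lfloor Tn\rfloor+j(T)+H''(T)+O(1)$.
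It then reads $\rest{Z(T)}{n}$ from $\lfloor2^nz_s\rfloor$.
For $n<2r$ it uses a finite table.
\end{proof}

\section{Behavior near the Critical Temperature}\label{critical}

In this section we prove the first two main results.

\begin{theorem}[the optimal constant]\label{main1}\hfill
\begin{enumerate}
\item For every computable $T\in[1/2,1)$, we have $\kappa^*(T)=j+H''(j)+O(1)$, where $j=j(T)$.
\item For every $j\ge1$, we have $\kappa(1-2^{-j})=j+H''(j)+O(1)$.\qed
\end{enumerate}
\end{theorem}

The usual properties of program-size complexity now apply to the second-order term.
For example, $\kappa(1-2^{-j})-j$ tends to infinity and exceeds $\log j$ for infinitely many $j$.
No function recursive in $\emptyset''$ agrees with it up to a constant.

To state the second result, we attach a number to Tadaki's notion of unidirectionality.

\begin{definition}
The \emph{loss} $\lambda(\alpha)$ of a real $\alpha$ is the least $c\in\N$ for which there are order functions $f$ and $g$ such that $\Dom W$ is reducible to $\Pf(\alpha)$ in query size $f$, $\Pf(\alpha)$ is reducible to $\Dom W$ in query size $g$, and $g(f(m))\le m+c$ for all sufficiently large $m$.
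If there is no such $c$, then $\lambda(\alpha)=\infty$.\qed
\end{definition}

In the terminology of \cite{T11}, $\lambda(\alpha)=\infty$ says that the computation from $\Pf(\alpha)$ to $\Dom W$ is unidirectional.
The \emph{lower compression rate} of $\alpha$, also known as its effective Hausdorff dimension, is $\liminf_nH(\rest{\alpha}{n})/n$.

\begin{theorem}[optimality among all reals]\label{main2}
Let $T\in[1/2,1)$ be any real, and let $j=j(T)$.
\begin{enumerate}
\item Every real $\alpha$ of lower compression rate at least $T$ satisfies $\lambda(\alpha)\ge j+H''(j)-O(1)$.
\item The real $Z(1-2^{-j})$ has lower compression rate at least $T$ and loss at most $j+H''(j)+O(1)$.\qed
\end{enumerate}
\end{theorem}

\subsection{The Proof of Theorem~\ref{main1}}

Let $T\in[1/2,1)$ be computable, and put $j=j(T)$ and $a=\kappa^*(T)$.
We show that $(j,a+b)$ is admissible by means of $f(m)=\lceil(m+b)/T\rceil$.
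The growth condition holds by \eqref{range}.
Since $\lfloor Tf(l)\rfloor=l+b$, from $l$ and $D_{l+a+b}$ we can calculate a rational interval of radius $2^{-f(l)}$ which contains $Z(T)$.
Divide it into $2^{f(m)-f(l)}$ intervals of radius $2^{-f(m)}$, and run the procedure of Lemma~\ref{decode}~(ii) on all their midpoints in parallel.
Each run yields at most one set, and one of the runs yields $D_m$.
Thus $(j,a+b)$ is admissible, and Theorem~\ref{lower} gives
\[
  \kappa(T)\ge\kappa^*(T)\ge j+H''(j)-O(1).
\]
Since $H''(S_j)\le H''(j)+O(1)$, this inequality and Theorem~\ref{upperbound} prove (ii).

To finish the proof of (i), it suffices to show that $\kappa^*(T)\le\kappa(S)+2$, where $S=S_j\ge T$.
Given $n$, put $n'=\lceil T(n+1)/S\rceil$.
Then $\lfloor Sn'\rfloor\le\lfloor Tn\rfloor+2$.
So from $D_{\lfloor Tn\rfloor+\kappa(S)+2}$ we can calculate $\rest{Z(S)}{n'}$, and then a stage $s$ with $Z(S)-Z_s(S)<2^{-n'}$.
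As $S/T\ge1$,
\[
  Z(T)-Z_s(T)=\sum_{t\ge s}\bigl(2^{-\abs{p_t}/S}\bigr)^{S/T}
  \le\bigl(Z(S)-Z_s(S)\bigr)^{S/T}<2^{-n-1}.
\]
We output a rational within $2^{-n-1}$ of $Z_s(T)$.\qed

\subsection{The Proof of Theorem~\ref{main2}}

(i) Suppose that $c=\lambda(\alpha)$ is finite, with witnesses $f$ and $g$.
For all large $l$, the string $\rest{\alpha}{f(l)}$ can be calculated from $l$ and $D_{l+c}$.
For $m\ge l$, this string has $2^{f(m)-f(l)}$ extensions of length $f(m)$.
For each of them, run the reduction of $\Dom W$ on all inputs of length at most $m$, with the set of prefixes of the extension as the oracle.
Each extension yields at most one finite set, and $\rest{\alpha}{f(m)}$ yields $D_m$.

It remains to bound $f$.
The set $D_{m+c}$ can be calculated from $m$ and its cardinality, which is less than $2^{m+c+1}$.
Hence $\limsup_mH(\rest{\alpha}{f(m)})/m\le1$.
By the assumption on $\alpha$ and \eqref{range}, we get $\limsup_mf(m)/m\le1/T<1+2^{2-j}$.
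So $(j,c)$ is admissible, and Theorem~\ref{lower} applies.

(ii) By \eqref{rate}, the compression rate of $Z(S_j)$ is $S_j\ge T$.
By Lemma~\ref{decode}~(ii) we may take $f(m)=\lceil(m+b)/S_j\rceil$, and we take $g(n)=\lfloor S_jn\rfloor+\kappa(S_j)$.
Then $g(f(m))=m+b+\kappa(S_j)$, and Theorem~\ref{main1}~(ii) gives the bound.\qed

\section{The Cost of the Exact Bits}\label{digits}

The upper bound on $\kappa(T)$ involves the complexity of $T$ itself, while $\kappa^*(T)$ depends only on $j(T)$ up to a constant.
Our third main result shows that this difference is unavoidable.

\begin{theorem}\label{main3}
For every computable $T\in[1/2,1)$, with $j=j(T)$,
\[
  \max\{\,j+H''(j),\ H''(T)/21\,\}-O(1)\le\kappa(T)\le j+H''(T)+O(1).\qed
\]
\end{theorem}

Let $\mathcal T(j,a)$ be the set of computable $T\in[1/2,1)$ with $j(T)=j$ and $\kappa(T)\le a$.
By Theorem~\ref{main1} it is empty unless $j+H''(j)\le a+O(1)$.
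Theorem~\ref{main3} rests on the following estimate, which is proved in Subsection~\ref{proof-count}.

\begin{theorem}\label{count}
For all $j\ge1$ and $a\in\N$, the set $\mathcal T(j,a)$ has at most $2^{20a+O(\log(a+2))}$ elements.\qed
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main3}]
By Theorems~\ref{upperbound} and \ref{main1}, we only need to show that $H''(T)\le21\kappa(T)+O(1)$.

The oracle $\emptyset''$ decides whether a number is an index of a real $T\in[1/2,1)$ with $j(T)=j$, and whether two indices represent the same real.
Given such an index, $\emptyset'$ computes $\lfloor Tn\rfloor$, $D_{\lfloor Tn\rfloor+a}$, and $\rest{Z(T)}{n}$ uniformly.
The condition $\kappa(T)\le a$ says that some program maps $(n,D_{\lfloor Tn\rfloor+a})$ to $\rest{Z(T)}{n}$ for all $n$, so it is r.e.~in $\emptyset''$.
Consequently $\emptyset''$ can enumerate exactly one index for each element of $\mathcal T(j,a)$, uniformly in $j$ and $a$.

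Take $a=\kappa(T)$.
Relative to $\emptyset''$, an index of $T$ is described by $a$, by $j\le a+O(1)$, and by its position in this enumeration.
Theorem~\ref{count} gives $H''(T)\le20a+O(\log(a+2))\le21a+O(1)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{count}}\label{proof-count}

Suppose that many nearby temperatures admit the same constant.
If one of the reals $Z(T)$ has a long run of zeros at a suitable position, then the bits before the run give an unexpectedly good approximation.
If none of them has such a run, this fact leaves few possibilities for their values.
Either outcome will give a test with too high a score.
For the second outcome we need a standard second moment estimate.
We use the convention $1/0=\infty$.

\begin{lemma}\label{moment}
Let $0<w\le1/8$, and let $\phi_i$ and $\omega_i$ be reals for $1\le i\le P$.
The set of $y\in[0,1]$ such that $\fr(\phi_i+\omega_iy)\notin[3w,5w]$ for all $i$ has Lebesgue measure at most
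\[
  \frac1{wP^2}\sum_{i,i'=1}^P\min\Bigl\{\frac1w,\frac1{\abs{\omega_i-\omega_{i'}}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $[0,w]$ modulo $1$, and put
\[
  Q(y)=\int_0^1\Bigl(\frac1P\sum_{i=1}^P\chi(\phi_i+\omega_iy-x)-w\Bigr)^2dx .
\]
If $y$ belongs to the set in question, the inner sum vanishes for $x\in[3w,4w]$, and so $Q(y)\ge w^3$.
Expanding the square gives
\[
  Q(y)=\frac1{P^2}\sum_{i,i'}G\bigl(\phi_i-\phi_{i'}+(\omega_i-\omega_{i'})y\bigr),
  \qquad G(x)=\max\{w-\dist{x},0\}-w^2 .
\]
The function $G$ is at most $w$, has period $1$ and mean $0$, and its positive part has integral at most $w^2$ over a period.
So its integral over any interval is at most $w^2$.
Hence the integral over $y\in[0,1]$ of the summand for $(i,i')$ is at most $\min\{w,w^2/\abs{\omega_i-\omega_{i'}}\}$.
The lemma follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
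We may assume that $\mathcal T(j,a)$ is not empty.
Then Theorem~\ref{main1} gives $\kappa(S_{j+1})\le j+H''(j)+O(1)\le a+O(1)$.
After increasing $a$ by $O(1)$, we may therefore assume that $\kappa(S_{j+1})\le a$.

Let $d$ be the least natural number with $2^d>C$.
Put
\[
  w=2^{-2(a+b+d)-3},\qquad P=2^{2k+2}/w,\qquad N=20w^{-2}\log P,
\]
where $k$ is the least positive integer for which $2^k\ge N$.
Then $k=4a+O(\log(a+2))$ and $\log P=10a+O(\log(a+2))$.
So it suffices to show that $\mathcal T(j,a)$ has fewer than $8P^2$ elements.

Assume the contrary.
By \eqref{range} and the pigeonhole principle, there are $T_1,\dots,T_P\in\mathcal T(j,a)$ whose inverses $\beta_i=1/T_i$ satisfy
\begin{equation}\label{cluster}
  \beta_1<\dots<\beta_P\le2,\qquad\beta_P-\beta_1\le2^{-j-1}/P .
\end{equation}
Put $T_0=S_{j+1}$ and $\beta_0=1/T_0$.
Since $T_1\le S_j$, we have $\beta_1-\beta_0\ge2^{-j-1}$.

For $u\in\N$ and $0\le i\le P$, put $n_i(u)=\lceil u\beta_i\rceil$, so that $\lfloor T_in_i(u)\rfloor=u$.
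From $u$ and $D_{u+a}$ we can calculate all the strings $\rest{Z(T_i)}{n_i(u)}$.
We can then find a stage $s(u)$ such that $Z_{s(u)}(T_i)>0.(\rest{Z(T_i)}{n_i(u)})$ for all $i$.
It satisfies
\begin{equation}\label{tail}
  Z(T_i)-Z_{s(u)}(T_i)<2^{-u\beta_i}\fr\bigl(2^{n_i(u)}Z(T_i)\bigr)\qquad(0\le i\le P).
\end{equation}
We construct a test whose score is at least $2^d$ on all sufficiently late blocks.

\medskip
\noindent\textit{Choice of the lengths.}
For $v\in\N$ put
\[
  E(v)=\frac1{P^2}\sum_{i,i'=1}^P\min\Bigl\{P,\frac1{\dist{v(\beta_i-\beta_{i'})}}\Bigr\}.
\]
Let $i\ne i'$ and $\Delta=\abs{\beta_i-\beta_{i'}}$, so that $0<\Delta\le1/(4P)$.
For $0<x\le1$, at most $(L\Delta+3)(2x/\Delta+1)$ out of any $L$ consecutive integers $v$ satisfy $\dist{v\Delta}<x$.
As $L\to\infty$, their proportion is at most $2x+\Delta+o(1)$, uniformly in $x$ and in the position of the integers.
So the mean of $\min\{P,1/\dist{v\Delta}\}$ over these integers is at most
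\[
  1+\int_1^P\Bigl(\frac2z+\Delta\Bigr)dz+o(1)\le2\ln P+\frac54+o(1).
\]
The pairs with $i=i'$ contribute $1$ to $E(v)$.
Since $\log P\ge7$, the mean of $E$ over every sufficiently long interval is less than $2\log P$.
The reals $E(v)$ are uniformly computable.
Hence, for all large $t$, we can effectively find $v=v_t$ such that
\begin{equation}\label{spread}
  v+a\in I_t,\qquad v+k+a\in I_t,\qquad E(v)<2\log P .
\end{equation}
Put $m=m_t=v+k+a+d$.
The test uses the two lengths $v+k+a$ and $v+a$.
We describe its lists when it is given the true sets $D_l$; on other sets it runs the same procedures.
For $1\le i\le P$ write
\[
  \xi_i=\fr\bigl(2^{n_i(v+k)}Z(T_i)\bigr).
\]

\medskip
\noindent\textit{The length $v+k+a$.}
Here we put $N_{v+k+a}=1$ and list the single set $D_{m,s(v+k)}$.
Suppose that $\xi_i\le8w$ for some $i$ with $1\le i\le P$.
By \eqref{tail} and $\beta_i\le2$,
\[
  Z(T_i)-Z_{s(v+k)}(T_i)<2^{-(v+k)\beta_i}\,2^{-2(a+b+d)}\le2^{-(m+b)\beta_i}.
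\]
By Lemma~\ref{decode}~(i), the test succeeds at this length, and its score is at least $2^d$.

\medskip
\noindent\textit{The length $v+a$.}
Here we put $N_{v+a}=N$.
Let $s=s(v)$, and consider the function
\[
  y(\beta)=\sum_{r\ge s}2^{-(\abs{p_r}-v)\beta}\qquad(\beta\ge\beta_0).
\]
By \eqref{tail}, $y(\beta_i)=2^{v\beta_i}(Z(T_i)-Z_s(T_i))<1$ for $0\le i\le P$.
In particular $\abs{p_r}>v$ for all $r\ge s$, so $y$ is positive, decreasing, and convex.
Convexity and \eqref{cluster} give
\begin{equation}\label{close}
  0\le y(\beta_1)-y(\beta_i)\le\frac{\beta_i-\beta_1}{\beta_1-\beta_0}\le\frac1P\qquad(1\le i\le P).
\end{equation}
For $1\le i\le P$ put
\[
  \phi_i=2^{n_i(v+k)}Z_s(T_i),\qquad\omega_i=2^{n_i(v+k)-v\beta_i},\qquad\omega=2^{k\beta_1}.
\]
These reals can be computed from $t$ and $D_{v+a}$, and
\begin{equation}\label{phase}
  \xi_i=\fr\bigl(\phi_i+\omega_i\,y(\beta_i)\bigr).
\end{equation}
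Since $k(\beta_i-\beta_1)\le1$ and $\beta_1\le2$, we have $\omega\le\omega_i\le4\omega\le wP$.
Moreover $\log\omega_i\equiv-v\beta_i$ modulo $1$, and so
\begin{equation}\label{separate}
  \abs{\omega_i-\omega_{i'}}\ge\omega\,(\ln2)\,\abs{\log\omega_i-\log\omega_{i'}}\ge\frac\omega2\dist{v(\beta_i-\beta_{i'})}.
\end{equation}

Let $K=\lceil4\omega/w\rceil$, which does not depend on $t$.
Then $K\le5\omega/w$ and $\omega_i/K\le w$.
Call an integer $g$ with $0\le g<K$ \emph{clear} if $\fr(\phi_i+\omega_ig/K)\notin[2w,6w]$ for all $i$.
This is an open condition, so the clear integers can be enumerated from $t$ and $D_{v+a}$.
If $g$ is clear, the whole interval $[g/K,(g+1)/K]$ lies in the set considered in Lemma~\ref{moment}.
By \eqref{separate} and $1/w\le2P/\omega$, that set has measure at most $2E(v)/(w\omega)$.
By \eqref{spread}, the number of clear integers is therefore at most
\[
  \frac{5\omega}{w}\cdot\frac{4\log P}{w\omega}=N .
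\]
For each clear $g$, choose a rational within $2^{-(m+b)\beta_1-1}$ of
\[
  \zeta_g=Z_s(T_1)+2^{-v\beta_1}g/K,
\]
and run the procedure of Lemma~\ref{decode}~(ii) for $T_1$ on $m$ and this rational.
The list consists of the outputs of these runs, so it has at most $N$ entries.

Suppose now that $\xi_i>8w$ for all $i$ with $1\le i\le P$, and let $g=\lfloor Ky(\beta_1)\rfloor$.
By \eqref{close}, $\omega_i\abs{g/K-y(\beta_i)}\le\omega_i/K+\omega_i/P\le2w$ for all $i$.
Hence $g$ is clear by \eqref{phase}.
Furthermore,
\[
  \abs{\zeta_g-Z(T_1)}\le2^{-v\beta_1}/K\le2^{-(v+k)\beta_1}w/4\le2^{-(m+b)\beta_1-1}.
\]
So the run for $g$ outputs $D_m$.
The test succeeds at the length $v+a$, and its score is at least $2^{k+d}/N\ge2^d$.

\medskip
For every large $t$, one of the two suppositions on the numbers $\xi_i$ holds.
So the score is at least $2^d>C$ on all but finitely many blocks, which contradicts Lemma~\ref{score}.
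\end{proof}

\section{Concluding Remarks}\label{conclusion}

The two terms of \eqref{law} have different origins.
A halting program affects the computation of $Z(T)$ at about $1/(1-T)$ query lengths, with comparable weight at each, and this gives the term $j$.
Temperatures with different values of $j$ draw on disjoint ranges of lengths, so their constants obey the Kraft inequality \eqref{kraft}.
The existence of a reduction with a given constant is a $\Sigma^0_3$ condition, which turns \eqref{kraft} into the lower bound $H''(j)$.
Lemma~\ref{recursive-part} shows that this bound is attained.

For the exact bits at a general computable temperature in $[1/2,1)$, we have determined $\kappa(T)$ only up to a constant factor, and we do not claim that the factor $21$ is optimal.
For $T=1-1/N$, our bounds place $\kappa(T)$ between $\log N-O(1)$ and $2\log N+O(\log\log N)$.
We leave open whether $\kappa(1-1/N)=\log N+H''(N)+O(1)$ for all integers $N\ge2$.
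By Theorem~\ref{main1}~(ii), this holds when $N$ is a power of two.

\end{document}
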